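\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{example}[thm]{Example}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cqfd}{\hfill$\blacksquare$}

\begin{document}
\title{\bf A short proof of model selection consistency\\ for general integer-valued time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
This note gives a short proof of the theorem of Diop and Kengne on the consistency of model selection by penalized Poisson quasi-likelihood.
The first-order Taylor remainder of the quasi-likelihood, divided by the squared distance to the true parameter, is continuous in polar coordinates and has a negative mean everywhere.
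One law of large numbers therefore bounds the quasi-likelihood by a concave quadratic on the whole parameter space, and the theorem is read off this bound.
Neither a preliminary consistency result nor a central limit theorem is needed. Several of the original assumptions can be dropped, and the true parameter may lie on the boundary.

\medskip
\noindent{\it Keywords}: Count time series, information criteria, Poisson quasi-likelihood, consistency.

\section{Introduction}

Choosing a statistical model by penalizing its fit goes back at least to Akaike (1973) and Schwarz (1978).
Such a rule is called consistent when the probability that it misses the true model tends to zero.
For dependent data, this property was obtained by Hannan and Quinn (1979) for autoregressions, by Sin and White (1996) for general quasi-likelihoods and by Bardet {\it et al.} (2020) for causal processes.
For counts, Diop and Kengne (2020), cited below as DK, studied the following class, in which only the conditional mean is specified.

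\medskip
{\bf Class} $\mathcal{OD}(f_\theta)$: the processes $(Y_t)_{t\in\Z}$ with values in $\N_0=\{0,1,\dots\}$ such that
\begin{equation}\label{model}
\E(Y_t|\F_{t-1})=f_\theta(Y_{t-1},Y_{t-2},\dots),\qquad \F_{t-1}=\sigma(Y_s,\ s\le t-1).
\end{equation}
Here $f_\theta$ is a known measurable function and $\theta$ ranges over a compact set $\Theta\subset\R^d$.

\medskip
The main result of DK (their Theorem 3.1) is that the penalized Poisson quasi-likelihood recovers both the true model and the true parameter $\theta^*$.
Its proof has three stages. First, the estimator of each candidate model is shown to converge to a pseudo-true value, which disposes of the incorrect models.
Next, the central limit theorem of Ahmad and Francq (2016) and the convergence of the Hessian are used in each correct model, which disposes of those that are too large.
Finally, the selected estimator is compared with that of the true model.

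Kengne (2022) follows the same plan for general contrasts. He allows smaller penalties when the memory decays fast enough, and assumes that $\theta^*$ is interior to $\Theta$.
In neighbouring settings, Nguyen (2023) treats boundary points for independent data through the asymptotics of stochastic programs, and Mendes (2026) treats non-identified regressions through exponential moments and bracketing entropy.

\medskip
Our aim is to replace the three stages by one inequality.
The usual argument separates a global study from a local one because the expected contrast is flat at $\theta^*$, so that a law of large numbers for the contrast gives no rate there.
We remove the linear term and divide by $\|\theta-\theta^*\|^2$ \emph{before} averaging.
In polar coordinates around $\theta^*$, the quotient is a continuous function on a compact set, and its mean is negative at every point, including those of radius zero.
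A single law of large numbers then shows that the selected model $\widehat m_n$ and its estimator satisfy, with probability tending to one,
\begin{equation}\label{key}
\eta\, n\,\|\widehat\theta(\widehat m_n)-\theta^*\|^2+\kappa_n|\widehat m_n|<\kappa_n(|m^*|+1),
\end{equation}
where $m^*$ is the true model, $\kappa_n=o(n)$ the penalty per parameter and $\eta>0$ a constant.
Both conclusions of the theorem follow at once. The only limit theorem used for the process is Birkhoff's ergodic theorem.

Several ingredients are borrowed.
The covering argument of Lemma \ref{wald} is that of Wald (1949).
Completing a square in place of solving the score equation is the classical way to handle a boundary; see Chernoff (1954) and Andrews (1999), who use it locally, once consistency is known, and Spokoiny (2012) for local quadratic brackets.
Coordinates made of a distance and a direction appear in Dacunha-Castelle and Gassiat (1999).
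Closest in spirit is Gassiat (2002), who bounds likelihood ratios globally by means of normalized scores, which are then controlled by empirical process theory.
The truncation estimate (\ref{trunc}) is the one in Lemma 6.1 of DK, and we derive it again.
What this note adds is the application of Wald's argument to the normalized remainder. We do not know of an earlier proof of selection consistency along these lines.

\medskip
Section 2 fixes the setting and states the quadratic bound. The selection procedure and the theorems are in Section 3, and all proofs are in Section 4.
Since the procedure is unchanged, we refer to DK for simulations and data analysis.

\section{Setting, assumptions and Poisson quasi-likelihood}

\subsection{The framework}

We observe $Y_1,\dots,Y_n$ from a stationary ergodic process of $\mathcal{OD}(f_{\theta^*})$, where $\theta^*\in\Theta$, and
\begin{equation}\label{moment}
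\E Y_0^2<\infty .
\end{equation}
A model is a set $m\subseteq\{1,\dots,d\}$, of cardinality $|m|$. Its parameter space is the compact set
\[
\Theta(m)=\{\theta\in\Theta:\ \theta_i=0\text{ for all }i\notin m\},
\]
supposed non-empty. The family $\M$ of candidates contains the true model $m^*$, that is, the smallest correct one: $\theta^*\in\Theta(m^*)$, and
\begin{equation}\label{true}
m\in\M \text{ and } \theta^*\in\Theta(m)\quad\Longrightarrow\quad m\supseteq m^*.
\end{equation}
This is the sense in which DK use the term; see part (ii) of their proof.

\begin{example}
Let $f_\theta(y)=\theta_1+\theta_2y_1+\dots+\theta_dy_{d-1}$, with $\Theta$ a compact convex subset of $(0,\infty)\times[0,\infty)^{d-1}$.
Selecting a model means selecting the lags of an INARCH process.
In any model with a superfluous lag, $\theta^*$ is a boundary point, so the estimator need not solve the score equation or be asymptotically normal.
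The proof below uses neither property.
\end{example}

\subsection{Notation and assumptions}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|g\|_A=\sup_{z\in A}\|g(z)\|$, and $u'$ for the transpose of $u$.
The gradient $\nabla$ and the Hessian $\nabla^2$ are taken in the $d$ coordinates of $\theta$. Put
\[
\lambda_t(\theta)=f_\theta(Y_{t-1},Y_{t-2},\dots),\qquad \lambda_t^*=\lambda_t(\theta^*),\qquad
\ell_t(\theta)=Y_t\log\lambda_t(\theta)-\lambda_t(\theta).
\]
We need only part of the assumptions of DK, and keep their labels for ease of comparison.
\begin{itemize}\setlength{\itemindent}{1.5em}
\item[\textbf{A}$_0(\Theta)$:] There are $\alpha_k\ge0$ with $\sum_{k\ge1}\alpha_k<\infty$ such that $|f_\theta(y)-f_\theta(\tilde y)|\le\sum_{k\ge1}\alpha_k|y_k-\tilde y_k|$ for all $\theta\in\Theta$ and all sequences $y,\tilde y$.
\item[(\textbf{A0}):] For some $\underline c>0$, we have $f_\theta\ge\underline c$ for all $\theta\in\Theta$. The only $\theta\in\Theta$ with $\lambda_0(\theta)=\lambda_0^*$ a.s.\ is $\theta^*$.
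\item[(\textbf{A2}):] Each map $\theta\mapsto f_\theta(y)$ is of class $C^2$.
\item[(\textbf{A4}):] The following two matrices are finite:
\[
J=\E\Big[\frac{\nabla\lambda_0(\theta^*)\nabla\lambda_0(\theta^*)'}{\lambda_0^*}\Big],\qquad
I=\E\Big[\frac{\mathrm{Var}(Y_0|\F_{-1})}{(\lambda_0^*)^2}\,\nabla\lambda_0(\theta^*)\nabla\lambda_0(\theta^*)'\Big].
\]
\item[(\textbf{A5}):] The only $u\in\R^d$ with $u'\nabla\lambda_0(\theta^*)=0$ a.s.\ is $u=0$.
\item[(\textbf{A6}):] $\E\|\nabla^2\ell_0\|_V<\infty$ for some neighbourhood $V$ of $\theta^*$.
\end{itemize}
We call this list, together with (\ref{moment}), Assumption (\textbf{H}).

As in DK, conditions (\textbf{A2}) and (\textbf{A6}) are understood to permit Taylor's formula near $\theta^*$.
That is, $\ell_0$ is $C^2$ on $V$, and for some $\rho>0$ the set $V$ contains the segment $[\theta^*,\theta]$ whenever $\theta\in\Theta$ and $\|\theta-\theta^*\|\le\rho$.
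A neighbourhood in $\R^d$ contains these segments whatever $\Theta$ is, and so does a neighbourhood relative to a convex $\Theta$.
One may also replace $\Theta$ by $\bigcup_{m\in\M}\Theta(m)$ throughout, so only segments within the candidate models matter; these are the segments along which DK expand in their Lemma 6.2.

\subsection{Poisson quasi-likelihood}

Define $\widehat\ell_t(\theta)$ as $\ell_t(\theta)$, with $\lambda_t(\theta)$ replaced by the observable $\widehat\lambda_t(\theta)=f_\theta(Y_{t-1},\dots,Y_1,0,0,\dots)$. Set
\[
L_n=\sum_{t=1}^n\ell_t,\qquad \widehat L_n=\sum_{t=1}^n\widehat\ell_t,\qquad S_n=\nabla L_n(\theta^*),\qquad
\widehat\theta(m)\in\underset{\theta\in\Theta(m)}{\mathrm{argmax}}\ \widehat L_n(\theta).
\]
The next proposition is the core of the proof. It involves no estimator and no model, and it holds on all of $\Theta$.

\begin{prop}\label{prop}
Under (\textbf{H}), there is a constant $\eta>0$ such that, almost surely, for all $n$ large enough,
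\begin{equation}\label{quad}
L_n(\theta)-L_n(\theta^*)\le(\theta-\theta^*)'S_n-\eta\,n\,\|\theta-\theta^*\|^2\qquad\text{for every }\theta\in\Theta .
\end{equation}
\end{prop}

\section{The selection procedure and asymptotic results}

\subsection{The penalized contrast}

Given positive numbers $\kappa_n$, the procedure of DK selects
\[
\widehat m_n\in\underset{m\in\M}{\mathrm{argmin}}\ \widehat C_n(m),\qquad
\widehat C_n(m)=-2\widehat L_n(\widehat\theta(m))+\kappa_n|m| .
\]
Ties, here and in $\widehat\theta(m)$, may be broken in any measurable way. The effect of the unobserved past is measured by
\[
R_n=\sum_{t=1}^n\sum_{k\ge t}\alpha_k=\sum_{k\ge1}\min(k,n)\,\alpha_k .
\]

\subsection{Asymptotic results}

\begin{thm}\label{th1}
Suppose that (\textbf{H}) holds and that
\begin{equation}\label{pen}
\kappa_n\to\infty,\qquad \kappa_n=o(n),\qquad R_n=o(\kappa_n).
\end{equation}
Then $\PP(\widehat m_n=m^*)\to1$, and $\widehat\theta(\widehat m_n)\to\theta^*$ in probability.
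\end{thm}

This contains Theorem 3.1 of DK. Indeed, their penalty increases to infinity, is $o(n)$ and satisfies
\begin{equation}\label{penDK}
\sum_{t\ge1}\frac1{\kappa_t}\sum_{k\ge t}\alpha_k<\infty ,
\end{equation}
which gives $R_n=o(\kappa_n)$ by Kronecker's lemma.
Their remaining hypotheses are not used: the interior point condition (\textbf{A1}), the approximation conditions (\textbf{A3}) and (\textbf{A7}), the Lipschitz conditions \textbf{A}$_1(\Theta)$ and \textbf{A}$_2(\Theta)$ with their analogues of (\ref{penDK}), the bound $\sum_k\alpha_k<1$, and moments of order above two.

Since $R_n=o(n)$ by dominated convergence, penalties satisfying (\ref{pen}) always exist. In particular:
\begin{enumerate}
\item if $\sum_k k\alpha_k<\infty$, as under geometric decay, then $R_n$ is bounded, and every diverging $\kappa_n=o(n)$ is allowed, including the BIC choice $\log n$;
\item if $\alpha_k=O(k^{-\gamma})$, then $R_n=O(\log n)$ for $\gamma=2$ and $R_n=O(n^{2-\gamma})$ for $1<\gamma<2$.
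\end{enumerate}

By Theorem \ref{th1}, $\widehat\theta(\widehat m_n)=\widehat\theta(m^*)$ with probability tending to one.
Any limit law of $\sqrt n(\widehat\theta(m^*)-\theta^*)$ is therefore also that of $\sqrt n(\widehat\theta(\widehat m_n)-\theta^*)$.
This is how Theorem 3.2 of DK follows from the central limit theorem of Ahmad and Francq (2016) for the true model.

Our proof also has an almost sure version. For an interior $\theta^*$ and under other conditions, results of this type are due to Kengne (2022).

\begin{thm}\label{th2}
Suppose that (\textbf{H}) and (\ref{penDK}) hold, with $(\kappa_n)$ non-decreasing, $\kappa_n=o(n)$ and $\kappa_n/\log\log n\to\infty$.
Then, almost surely, $\widehat m_n=m^*$ for all $n$ large enough and $\widehat\theta(\widehat m_n)\to\theta^*$.
\end{thm}

\section{Proofs of the main results}

We use two elementary facts. First, by the mean value theorem,
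\begin{equation}\label{lip}
|(Y_t\log a-a)-(Y_t\log b-b)|\le(1+Y_t/\underline c)\,|a-b|\qquad\text{for }a,b\ge\underline c .
\end{equation}
Second, by (\ref{model}) and (\textbf{A4}), the scores $s_t=\nabla\ell_t(\theta^*)=(Y_t/\lambda_t^*-1)\nabla\lambda_t(\theta^*)$ are martingale differences with covariance matrix $I$. Hence
\begin{equation}\label{score}
\E s_0=0,\qquad \E\|S_n\|^2=n\,\mathrm{tr}(I).
\end{equation}

\subsection{Proof of Proposition \ref{prop}}

We begin with Wald's one-sided law of large numbers.

\begin{lem}\label{wald}
Let $K$ be a compact metric space and $(g_t)$ a stationary ergodic sequence of random continuous functions on $K$.
Suppose that $\E\|g_0\|_K<\infty$ and that $\E g_0(z)<0$ for every $z\in K$.
Then there is $\eta>0$ such that, almost surely, $\sup_{z\in K}\sum_{t=1}^n g_t(z)\le-\eta n$ for all $n$ large enough.
\end{lem}

\noindent{\bf Proof of Lemma \ref{wald}.}
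When an open ball $B$ shrinks to its centre $z$, dominated convergence gives $\E\sup_Bg_0\to\E g_0(z)<0$.
So $K$ is covered by finitely many balls $B_j$ with $\E\sup_{B_j}g_0<0$. Choose $\eta>0$ such that all these expectations are below $-\eta$. By Birkhoff's theorem, almost surely,
\[
\sup_K\frac1n\sum_{t=1}^ng_t\le\max_j\frac1n\sum_{t=1}^n\sup_{B_j}g_t\longrightarrow\max_j\E\sup_{B_j}g_0<-\eta. \tag*{$\blacksquare$}
\]

\medskip
We apply the lemma on the compact set
\[
K=\{(r,u)\in[0,\infty)\times\R^d:\ \|u\|=1,\ \theta^*+ru\in\Theta\}
\]
to the functions
\[
g_t(r,u)=\frac{\ell_t(\theta^*+ru)-\ell_t(\theta^*)-r\,u's_t}{r^2}\quad(r>0),\qquad
g_t(0,u)=\tfrac12\,u'\nabla^2\ell_t(\theta^*)u .
\]
They form a stationary ergodic sequence, since $g_t$ is a fixed function of $(Y_t,Y_{t-1},\dots)$.
Every $\theta\in\Theta$ equals $\theta^*+ru$ for some $(r,u)\in K$, and the conclusion of the lemma, multiplied by $r^2$, is exactly (\ref{quad}). It remains to check the hypotheses.

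\medskip
\noindent\textbf{(i)} \emph{Continuity and integrability.}
For $0\le r\le\rho$, Taylor's formula gives
\[
g_0(r,u)=\int_0^1(1-v)\,u'\nabla^2\ell_0(\theta^*+vru)\,u\,dv ,
\]
which is continuous in $(r,u)$ and bounded in absolute value by the integrable variable $\|\nabla^2\ell_0\|_V$.
For $r\ge\rho$, continuity is clear from the definition, and (\ref{lip}) gives
\[
|g_0(r,u)|\le\rho^{-2}(1+Y_0/\underline c)\,\|\lambda_0\|_\Theta+\rho^{-1}\|s_0\| .
\]
This bound is integrable too, because $s_0$, $Y_0$ and $\|\lambda_0\|_\Theta\le\sup_{\theta\in\Theta}f_\theta(0,0,\dots)+\sum_k\alpha_kY_{-k}$ are square integrable.

\medskip
\noindent\textbf{(ii)} \emph{Negative mean.}
For $r>0$, put $x=\lambda_0(\theta^*+ru)/\lambda_0^*$. Conditioning on $\F_{-1}$ and using $\E s_0=0$, we get
\[
r^2\,\E g_0(r,u)=\E\big[\lambda_0^*(\log x-x+1)\big]<0,
\]
since $\log x<x-1$ unless $x=1$, and $\PP(x\ne1)>0$ by (\textbf{A0}). For $r=0$,
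\[
2g_0(0,u)=\Big(\frac{Y_0}{\lambda_0^*}-1\Big)u'\nabla^2\lambda_0(\theta^*)u-\frac{Y_0}{(\lambda_0^*)^2}\big(u'\nabla\lambda_0(\theta^*)\big)^2 .
\]
The subtracted term is non-negative, with finite mean $u'Ju$. The first term is then integrable by (i), and its conditional mean given $\F_{-1}$ is zero.
Thus $\E g_0(0,u)=-u'Ju/2$, which is negative by (\textbf{A5}).
\cqfd

\subsection{Proof of Theorem \ref{th1}}

By (\ref{lip}), \textbf{A}$_0(\Theta)$, (\ref{moment}) and the Cauchy--Schwarz inequality, there is a constant $C$ such that
\begin{equation}\label{trunc}
\E\|\widehat\ell_t-\ell_t\|_\Theta\le\sum_{k\ge t}\alpha_k\,\E\big[(1+Y_t/\underline c)\,Y_{t-k}\big]\le C\sum_{k\ge t}\alpha_k .
\end{equation}
Hence, by (\ref{score}) and (\ref{pen}), the variable
\[
W_n=4\|\widehat L_n-L_n\|_\Theta+\frac{\|S_n\|^2}{\eta n}
\qquad\text{satisfies}\qquad
\E W_n\le4CR_n+\frac{\mathrm{tr}(I)}{\eta}=o(\kappa_n).
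\]
Let $\Omega_n$ be the event on which (\ref{quad}) holds and $W_n<\kappa_n$. Proposition \ref{prop} and Markov's inequality give $\PP(\Omega_n)\to1$.

Put $h=\widehat\theta(\widehat m_n)-\theta^*$. By definition, $\widehat C_n(\widehat m_n)\le\widehat C_n(m^*)\le-2\widehat L_n(\theta^*)+\kappa_n|m^*|$. So, on $\Omega_n$,
\begin{align*}
\kappa_n(|\widehat m_n|-|m^*|)&\le2\big(\widehat L_n(\theta^*+h)-\widehat L_n(\theta^*)\big)\\
&\le4\|\widehat L_n-L_n\|_\Theta+2h'S_n-2\eta n\|h\|^2\ \le\ W_n-\eta n\|h\|^2,
\end{align*}
where the last step uses $2h'S_n\le\eta n\|h\|^2+\|S_n\|^2/(\eta n)$.
As $W_n<\kappa_n$, this proves (\ref{key}). Both terms on the left of (\ref{key}) are non-negative, and therefore, on $\Omega_n$,
\begin{equation}\label{two}
\|h\|^2\le\frac{(d+1)\kappa_n}{\eta n}\qquad\text{and}\qquad|\widehat m_n|\le|m^*| .
\end{equation}
The first bound is deterministic and tends to zero, so $\widehat\theta(\widehat m_n)\to\theta^*$ in probability.
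Moreover, the finitely many compact sets $\Theta(m)$ that do not contain $\theta^*$ lie at a positive distance from it.
For $n$ beyond a deterministic $n_0$, the first bound thus forces $\theta^*\in\Theta(\widehat m_n)$, whence $\widehat m_n\supseteq m^*$ by (\ref{true}).
The second bound then gives $\widehat m_n=m^*$ on $\Omega_n$.
\cqfd

\subsection{Proof of Theorem \ref{th2}}

In view of the previous proof and Proposition \ref{prop}, it is enough to show that $W_n=o(\kappa_n)$ a.s., for then $\Omega_n$ occurs for all large $n$ a.s.
By (\ref{trunc}) and (\ref{penDK}), the series $\sum_t\kappa_t^{-1}\|\widehat\ell_t-\ell_t\|_\Theta$ has finite mean, so it converges a.s.
Kronecker's lemma gives $\|\widehat L_n-L_n\|_\Theta=o(\kappa_n)$ a.s.
By the law of the iterated logarithm of Stout (1970), the partial sums of a stationary ergodic sequence of square integrable martingale differences are $O(\sqrt{n\log\log n})$ a.s.
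Applied to each coordinate of $(s_t)$, it gives $\|S_n\|^2/n=O(\log\log n)=o(\kappa_n)$ a.s.
\cqfd

\end{document}
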